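# Minimax Estimation Under Any Norm Via Generalized Block Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block thresholding attains optimal rates for particular smoothness classes and particular losses. We show that a general form of it works for every symmetric convex class, every linear observation scheme and every seminorm loss. The estimator chooses a member of the class whose residual is small in each of a system of blocks of linear contrasts.

With $n$ Gaussian observations, a suitable system has root mean squared error within a factor $C\log n$ of the minimax risk, and within $C\sqrt{\log n}$ for quadratic losses. Up to constants, the minimax risk lies between the maximum and the sum of $O(\log n)$ local entropy numbers. Thus local entropy determines the minimax risk over such classes under an arbitrary norm, up to one logarithm. When the noise is only known to be sub-Gaussian, a suitable system is minimax up to a universal constant. The sub-Gaussian minimax risk can exceed the Gaussian one by the full factors $\log n$ and $\sqrt{\log n}$. The blocks depend on the class, the loss and the noise level, and we make no claim of computational efficiency.

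**Keywords:** Minimax Estimation; Block Thresholding; Convex Class; Local Entropy; Optimal Recovery; Polyhedral Estimate.

**AMS Subject Classification:** Primary 62C20, Secondary 62G08, 41A46.

## 1 Introduction

Suppose that we observe

$$y=Af+\sigma\xi\in\mathbb R^n,\qquad n\ge2. \tag{1}$$

Here $f$ is an unknown member of a class $\mathcal F$ in a real vector space $V$, the linear map $A$ and the level $\sigma>0$ are known, and $\xi$ is noise. Regression with errors of variance $\epsilon^2$ is the case $Af=n^{-1/2}(f(x_1),\dots,f(x_n))$, $\sigma=\epsilon n^{-1/2}$. Linear inverse problems have the same form. The error of an estimator is measured by a seminorm $\|\cdot\|$ on $V$, such as the $L_2$ norm or the absolute value at a point.

Term-by-term wavelet thresholding comes within a logarithmic factor of the minimax risk for many classes and losses (Donoho, Johnstone, Kerkyacharian and Picard [8]). Hall, Kerkyacharian and Picard [11] removed this factor for global squared error by thresholding coefficients in groups. Cai [5] showed that his BlockShrink rule, with groups of about $\log n$ coefficients, has both the exact global rate and the best adaptive rate at a point. These results use a basis suited to the class and to the loss. We ask how much of them depends on that basis. Given any class and any loss, is there a way of forming blocks that makes thresholding optimal, and what is the optimal risk?

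General answers are known in three situations.

- *The loss is a single linear functional.* Over a convex class the minimax risk is given by a modulus of continuity, and affine estimators attain it up to a constant (Ibragimov and Khasminskii [12], Donoho [7]).
- *The loss is the Euclidean distance between mean vectors.* The minimax risk is given by local entropy. This theory is due to Le Cam [15], Birgé [2] and Yang and Barron [22]. Neykov [18] gives the rate for all bounded convex sets in the Gaussian sequence model.
- *The class and the loss have special geometry.* Orthosymmetric classes are treated in [8] and [9]. Juditsky and Nemirovski [13] construct computable polyhedral estimates, and prove them optimal up to logarithms when both the class and the dual unit ball of the loss are spectratopes. See [14] for sparse signals.

To our knowledge, no characterization of the minimax risk has been given for a general symmetric convex class under a general norm, even up to logarithms. The difficulty is that two functions can be far apart in the loss and close in the observations, or the reverse, so no single resolution need govern the problem.

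The procedure studied here, which we call *BlockFit*, has three steps.

1. For each of about $\log n$ scales $j$, form a block of at most $\exp(4^j)$ linear contrasts, with threshold $2^{j+1}\sigma$.
2. Measure a residual by the largest ratio of a contrast to its threshold.
3. Return a member of $\mathcal F$ whose residual is nearly smallest.

Steps 2 and 3 go back to Nemirovski [17] and define a polyhedral estimate in the sense of [13]. The new ingredient is the choice of blocks in Step 1. Each block is built for the part of the class that the earlier blocks have failed to exclude.

Let $e_j$ be the least radius at which $\exp(4^j)$ balls of the loss cover $\{f\in\mathcal F:|Af|\le2^j\sigma\}$. Let $R_G$ and $R_S$ be the minimax root mean squared errors under Gaussian noise and under sub-Gaussian noise of unknown law. Our main result is that, for every symmetric convex $\mathcal F$, every $A$ and every seminorm,

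$$c\max_{0\le j\le J}e_j\ \le\ R_G\ \le\ R_S\ \le\ C\sum_{j=0}^{J}e_j,\qquad J=\lceil\log_4n\rceil, \tag{2}$$

and BlockFit attains the upper bound. The lower bound is the usual Fano argument, so (2) shows that this argument never loses more than a factor $C\log n$. The two ends of (2) resemble the Sudakov and Dudley bounds for a Gaussian supremum. We also show that BlockFit, with suitable blocks, attains $R_S$ up to a universal constant, and that $R_S/R_G$ can be of order $\log n$.

Section 2 defines the blocks and Section 3 the procedure. Section 4 describes the classes and states the geometric result behind (2). Optimality and adaptivity are treated in Section 5 and sharpness in Section 6. Section 7 contains the proofs.

## 2 Blocks

We write $|x|$ for the Euclidean norm and $z$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants. A random vector $\xi$ is *sub-Gaussian* if

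$$Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2}\qquad\text{for all }v\in\mathbb R^n.$$

Its coordinates may be dependent.

**Definition 1** *A block is a finite nonempty set $W$ of unit vectors in $\mathbb R^n$, together with a threshold $\lambda>0$. A countable family $\mathcal W=\{(W_b,\lambda_b)\}$ is a block system of level $\delta\le1/2$ if*

$$\sum_b2\,\mathrm{card}(W_b)\,e^{-\lambda_b^2/2}\le\delta .$$

*Its residual seminorm is $|x|_{\mathcal W}=\sup_b\max_{w\in W_b}|\langle w,x\rangle|/\lambda_b$.*

All thresholds exceed one, so $|x|_{\mathcal W}\le|x|$. If no level is specified, it is $1/2$.

Single wavelets with $\lambda^2\asymp\log n$ give the system used in term-by-term thresholding. For a group of $L$ wavelets, let $W$ be a $1/2$-net of the unit sphere of their span, with at most $5^L$ elements. Then $\max_{w\in W}\langle w,x\rangle^2$ is the energy of $x$ in the group, up to a factor four. Taking $\lambda^2\asymp L\asymp\log n$ gives the system used by BlockShrink, up to constants. Definition 1 drops the requirement that the contrasts of a block fill a subspace.

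**Lemma 1** *If $\mathcal W$ has level $\delta$ and $\xi$ is sub-Gaussian, then $P(|\xi|_{\mathcal W}>t)\le\delta^{t^2}$ for $t\ge1$. In particular, $E\max(1,|\xi|_{\mathcal W}^2)\le2$.*

Indeed, the probability is at most $\sum_b2\,\mathrm{card}(W_b)e^{-t^2\lambda_b^2/2}$, and $e^{-\lambda_b^2/2}\le\delta$ for each $b$.

## 3 The BlockFit Procedure

From now on, $\mathcal F$ is nonempty, convex and symmetric, that is, $\mathcal F=-\mathcal F$. Given a block system, the BlockFit estimator is an element $\hat f\in\mathcal F$ such that

$$|y-A\hat f|_{\mathcal W}<\inf_{g\in\mathcal F}|y-Ag|_{\mathcal W}+\sigma. \tag{3}$$

To make the choice measurable, fix a sequence in $\mathcal F$ whose image is dense in $A\mathcal F$, and take its first member satisfying (3).

Soft thresholding has a similar description. It returns the smallest coefficients whose residual stays below the threshold in every block. In (3), membership in $\mathcal F$ takes the place of smallness.

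Define the *radius* of the system by

$$\rho(\mathcal W)=\sup\{\|h\|:\ h\in\mathcal F,\ |Ah|_{\mathcal W}\le\sigma\}.$$

This is the size of the largest member of the class that exceeds no threshold. It is an optimal recovery error of the kind used in [7] and [8].

**Lemma 2** *For every $f\in\mathcal F$ and every sub-Gaussian noise, $E\|\hat f-f\|^2\le18\,\rho(\mathcal W)^2$.*

To see this, put $M=\max(1,|\xi|_{\mathcal W})$. By (3), $|A(\hat f-f)|_{\mathcal W}\le3M\sigma$. Also $(\hat f-f)/(3M)\in\mathcal F$, by symmetry and convexity. Hence $\|\hat f-f\|\le3M\rho(\mathcal W)$, and Lemma 1 applies.

## 4 The Function Classes And Their Entropy Profile

Our assumptions cover the balls of Hölder, Sobolev and bounded variation spaces, Besov balls with $p,q\ge1$, and all their sums and intersections. No basis is involved. They exclude one-sided shape constraints and the nonconvex classes of [11].

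Write

$$\omega(r)=\sup\{\|f\|:\ f\in\mathcal F,\ |Af|\le r\}$$

for the modulus of continuity. It satisfies $\omega(tr)\le t\,\omega(r)$ for $t\ge1$. We assume $0<\omega(\sigma)<\infty$, since otherwise the minimax risks are zero or infinite.

**Definition 2** *For $j\ge0$ let $B_j=\{f\in\mathcal F:|Af|\le2^j\sigma\}$. Let $e_j$ be the infimum of those $r$ for which $B_j$ is covered by at most $\exp(4^j)$ balls of radius $r$ in $(V,\|\cdot\|)$. The sequence $e_0,\dots,e_J$, with $J=\lceil\log_4n\rceil$, is the entropy profile.*

**Remark 1:** If $N$ balls of radius $r$ cover a segment $[-f,f]$, then $\|f\|\le Nr$. It follows that $0<e_j<\infty$ and that $\omega(\sigma)\le2e_0$.

**Remark 2:** We call the loss an *$L_p$ loss* if $\|f\|=\|Tf\|_{L_p(\mu)}$ for a linear map $T$, a measure $\mu$ and $2\le p<\infty$. Quadratic losses are the case $p=2$. For each $g\in V$ there is then a linear functional $\tau$ with $|\tau|\le\|\cdot\|$, $\tau(g)=\|g\|$ and

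$$\|g+h\|^2\le\|g\|^2+2\|g\|\tau(h)+(p-1)\|h\|^2\qquad(h\in V). \tag{4}$$

This is the standard smoothness inequality for $L_p$; see [19].

The following deterministic result is the main step of the paper.

**Proposition 1** *For each integer $s\ge0$ there is a system $\mathcal W$ of at most $J+1$ blocks, of level $3\exp(-4^{s+1})$, such that*

$$\rho(\mathcal W)\le8\,\omega(2^s\sigma)+32\sum_{s<j\le J}e_j. \tag{5}$$

*For an $L_p$ loss there is such a system with*

$$\rho(\mathcal W)^2\le64\,\omega(2^s\sigma)^2+256(p-1)\sum_{s<j\le J}e_j^2. \tag{6}$$

## 5 Optimality Of The BlockFit Procedure

Let

$$R_G=\inf_{\tilde f}\sup_{f\in\mathcal F}\big(E\|\tilde f-f\|^2\big)^{1/2}$$

when $\xi$ is standard Gaussian. Define $R_S$ in the same way, with the supremum also taken over all sub-Gaussian laws of $\xi$. Clearly $R_G\le R_S$.

### 5.1 Gaussian Noise

**Theorem 1** *Let $\mathcal F$ be symmetric and convex, $A$ linear and $\|\cdot\|$ a seminorm. Then $R_G\ge\frac1{32}\max_je_j$. There is a system of at most $J+1$ blocks for which, under every sub-Gaussian noise,*

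$$\sup_{f\in\mathcal F}\big(E\|\hat f-f\|^2\big)^{1/2}\le C\sum_{j=0}^Je_j\le C'(\log n)\,R_G. \tag{7}$$

*For an $L_p$ loss, $2\le p<\infty$, there is such a system with*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\le C(p-1)\sum_{j=0}^Je_j^2\le C'(p-1)(\log n)\,R_G^2. \tag{8}$$

By (8), the factor $\log n$ in mean squared error, familiar from wavelet thresholding, suffices for every symmetric convex class, every linear inverse problem and every quadratic loss.

**Remark 3** (*Exact rates*): The logarithm only counts the scales that contribute to the sum. If the profile decays geometrically on both sides of its maximum, uniformly in $n$, then BlockFit has the exact minimax rate.

Power bounds also give rates free of logarithms. Suppose that $\mathcal F$ is covered by $e^k$ balls of radius $O(k^{-\alpha})$ for all $k\ge1$, and that $\omega(r)=O(r^\beta)$ for $r\ge\sigma$, where $\alpha,\beta>0$. Then $e_j=O(\min\{4^{-j\alpha},(2^j\sigma)^\beta\})$, and the sum in (7) is $O(\sigma^{2\alpha\beta/(2\alpha+\beta)})$.

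### 5.2 Noise Of Unknown Law

Lemma 2 uses only the tails of the noise. Among procedures with that degree of robustness, BlockFit loses only a constant.

**Theorem 2** *For every symmetric convex $\mathcal F$, linear $A$ and seminorm $\|\cdot\|$,*

$$c\,\inf_{\mathcal W}\rho(\mathcal W)\le R_S\le\sqrt{18}\,\inf_{\mathcal W}\rho(\mathcal W),$$

*where the infimum is over all block systems. In particular, some BlockFit estimator is minimax under sub-Gaussian noise up to a universal constant.*

The near optimality of linear estimators for one functional therefore extends to any number of functionals.

**Corollary 1** *Suppose in addition that $\|f\|=\sup_{\tau\in T}|\tau(f)|$ for a family $T$ of linear functionals. There are vectors $g_\tau\in\mathbb R^n$ such that, for every $f\in\mathcal F$ and every sub-Gaussian noise,*

$$E\sup_{\tau\in T}|\langle g_\tau,y\rangle-\tau(f)|^2\le CR_S^2\le C'(\log n)^2R_G^2 .$$

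The size of $T$ does not enter the constants.

### 5.3 Global And Local Adaptivity

A union of block systems is again a block system, provided the sum of their levels is at most $1/2$. One estimator can therefore serve many classes and losses.

**Theorem 3** *Let $\mathcal F_1\subset\dots\subset\mathcal F_P$ be symmetric convex classes and let $\|\cdot\|_1,\dots,\|\cdot\|_Q$ be seminorms. Write $\omega^{i,l}$ and $e_j^{i,l}$ for the modulus and profile of the pair $(\mathcal F_i,\|\cdot\|_l)$. Let $0<\delta\le1/2$ and $L=\log(3PQ/\delta)$. There is one estimator $\hat f$ with the following property. Under any sub-Gaussian noise, with probability at least $1-\delta$, for every $i$ with $f\in\mathcal F_i$ and every $l$,*

$$\hat f\in\mathcal F_i,\qquad\|\hat f-f\|_l\le C\Big(\omega^{i,l}(\sigma\sqrt L)+\sum_{j\le J:\ 4^j\ge L}e_j^{i,l}\Big). \tag{9}$$

The two terms of (9) account for the two rates of [5]. In regression, take $\delta=1/n$ and polynomially many classes. As losses take $|Af|$ and the values $|f(x_k)|$ at the design points. Then $L\asymp\log n$, the block length of BlockShrink.

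For the global loss, $\omega(r)\le r$. A class with entropy exponent $\alpha$, as in Remark 3, thus has squared error $O(n^{-2\alpha/(2\alpha+1)})$. For the loss at a point, $e_j\le2^{j+1}\exp(-4^j)\,\omega(\sigma)$, so the first term dominates. On a Hölder ball it gives squared error $O((\log n/n)^{2\alpha/(2\alpha+1)})$, the adaptive rate of Lepski [16] and Brown and Low [4]. These particular rates are known, and Schmidt-Hieber [20] treats all $L_p$ losses at once on Hölder balls. Theorem 3 shows that they need no wavelet structure.

## 6 Sharpness

Neither logarithm in Theorem 1 can be reduced, for BlockFit or for any other estimator whose bound holds under all sub-Gaussian noise.

**Theorem 4** *For every sufficiently large $n$ there are a symmetric convex class $\mathcal F$, a map $A$ into $\mathbb R^n$ and two norms such that, with $\sigma=1$:*

*(i) for the first norm, $R_G\le C$ and $R_S\ge c\log n$;*

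*(ii) the second norm is Euclidean, and for it $R_G\le C$ and $R_S\ge c\sqrt{\log n}$.*

By Theorems 1 and 4, the largest possible value of $R_S/R_G$ has order exactly $\log n$ for general norms, and $\sqrt{\log n}$ for quadratic losses. Theorem 4 does not give a lower bound for the risk of BlockFit under exactly Gaussian noise.

The good Gaussian estimator in this example is itself a block energy rule. It keeps a coefficient when a related block of dimension $L$ has energy slightly above $L$. Such a threshold relies on knowing the noise variance exactly, which a threshold such as $5L$ does not.

**Remark 4:** In Theorem 4(i), $R_G$ is smaller than the right side of (2) by a factor of order $\log n$. It can also exceed the left side by that factor. Let $\mathcal F=\mathbb R^n$, $A=I$ and $\sigma=1$. Split the coordinates into groups $f_{(a)}$ of sizes $4^a$, $1\le a\le H$, and put $\|f\|=\sum_a2^{-a}|f_{(a)}|$. A standard Gaussian prior and Anderson's lemma give $R_G\ge cH$. On $B_j$, the groups with $a\ge j-1$ contribute at most $4$ to the norm. Each group with $a\le j-2$ can be covered to Euclidean accuracy $2^{2a-j}$ by $(3\cdot4^{j-a})^{4^a}$ points, and the product of these numbers is below $\exp(4^j)$. Hence $e_j\le5$ for all $j$.

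## 7 Proofs

Replacing $A$ by $A/\sigma$, we take $\sigma=1$ throughout.

### 7.1 Proof of Proposition 1

Norming functionals of a net are used as in the estimators of Yatracos [23] and Goldenshluger [10]. The combination of coverings with separation is related in spirit to work on the duality of entropy numbers [1].

Let $J'=\max(J,s)$. For $s\le j\le J'$ we construct symmetric convex sets $K_j\subset\mathcal F$ and numbers $\rho_j$ such that

$$h\in K_j,\quad|Ah|\le2^j\quad\Longrightarrow\quad\|h\|\le\rho_j. \tag{10}$$

Start with $K_s=\mathcal F$ and $\rho_s=\omega(2^s)$.

Suppose that (10) holds at $j-1$. Cover $B_j$ by at most $\exp(4^j)$ balls of radius $2e_j$, with centers $g_i$. By the Hahn–Banach theorem there are linear functionals $\tau_i$ with $|\tau_i|\le\|\cdot\|$ and $\tau_i(g_i)=\|g_i\|$. Consider the convex sets

$$D_i=\{Ah:\ h\in K_{j-1},\ \tau_i(h)>\rho_{j-1}\}\subset\mathbb R^n .$$

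By (10), $D_i$ does not meet the centered Euclidean ball of radius $2^{j-1}$. If $D_i$ is nonempty, let $w_i$ be the unit vector pointing to the element of its closure nearest the origin. Then

$$\langle w_i,x\rangle\ge2^{j-1}\qquad(x\in D_i). \tag{11}$$

Let $W_j$ be the set of these vectors, and put

$$K_j=\{h\in K_{j-1}:\ |\langle w,Ah\rangle|\le2^{j-2}\text{ for all }w\in W_j\}.$$

If $h\in K_j$, then by (11) neither $Ah$ nor $-Ah$ lies in any $D_i$. Hence $|\tau_i(h)|\le\rho_{j-1}$ for all $i$. If also $|Ah|\le2^j$, then $\|h-g_i\|\le2e_j$ for some $i$, and

$$\|h\|\le\tau_i(g_i)+2e_j\le\tau_i(h)+4e_j\le\rho_{j-1}+4e_j .$$

So (10) holds with $\rho_j=\rho_{j-1}+4e_j$.

For an $L_p$ loss, choose the $\tau_i$ as in (4). Then

$$\|h\|^2\le\big(\|g_i\|+\tau_i(h-g_i)\big)^2+4(p-1)e_j^2=\tau_i(h)^2+4(p-1)e_j^2,$$

and we run the construction with $\rho_j^2=\rho_{j-1}^2+4(p-1)e_j^2$.

Finally, let $W_{J'+1}$ be a $1/2$-net of the unit sphere, with at most $5^n\le\exp(4^{J'+1})$ elements. It satisfies $|x|\le2\max_{w\in W_{J'+1}}|\langle w,x\rangle|$.

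Let $\mathcal W$ consist of the nonempty $W_j$, $s<j\le J'+1$, with thresholds $\lambda_j=2^{j+1}$. Its level is at most

$$\sum_{j>s}2\exp(4^j-2\cdot4^j)\le3\exp(-4^{s+1}).$$

Suppose that $h\in\mathcal F$ and $|Ah|_{\mathcal W}\le1$. Then $h'=h/8$ satisfies $|\langle w,Ah'\rangle|\le2^{j-2}$ for all $j$ and all $w\in W_j$. Thus $h'\in K_{J'}$, and the last block gives $|Ah'|\le2^{J'}$. By (10), $\|h\|\le8\rho_{J'}$. This proves (5) and (6). ∎

### 7.2 Proof of Theorem 1

The set $B_j$ is not covered by $\exp(4^j)$ balls of radius $e_j/2$. It therefore contains $N>\exp(4^j)$ points at mutual distances greater than $e_j/2$. Divide these points by four. The corresponding Gaussian laws have Kullback–Leibler divergence at most $4^j/32$ from $N(0,I)$. By Fano's inequality, any rule for identifying the point has maximal error probability at least

$$1-\frac{4^j/32+\log2}{\log N}\ge\frac14 .$$

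The new points are $e_j/8$ apart. So every estimator has, at one of them, an error of at least $e_j/16$ with probability at least $1/4$. This gives $R_G\ge e_j/32$.

The first inequalities in (7) and (8) follow from Lemma 2, Proposition 1 with $s=0$, and $\omega(1)\le2e_0$. The second ones follow from the lower bound, since $J+1\le C\log n$. ∎

### 7.3 Proof of Theorem 2

The upper bound on $R_S$ is Lemma 2. For the lower bound we use two lemmas.

**Lemma 3** *Let $h$ be a random element of $\mathcal F$ with finitely many values and mean zero. If $Ah$ is sub-Gaussian, then $(E\|h\|^2)^{1/2}\le2R_S$.*

*Proof.* Let $h'$ be an independent copy of $h$, and put $y=Ah+Ah'$. Given $h$, this is an observation of $h$ in sub-Gaussian noise. Given $h'$, it is such an observation of $h'$. An estimator of maximal risk $r$ is therefore within $r$ of both, in root mean square. Hence $E\|h-h'\|^2\le4r^2$. Jensen's inequality gives $E\|h\|^2\le E\|h-h'\|^2$. ∎

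The next lemma is the convex hull form of the majorizing measure theorem, applied to the dual unit ball.

**Lemma 4** (Talagrand [21]) *For every norm $N$ on $\mathbb R^n$ there are unit vectors $w_1,w_2,\dots$ such that*

$$N(x)\le C\,EN(z)\,\sup_{k\ge1}\frac{|\langle w_k,x\rangle|}{\sqrt{\log(k+1)}}\qquad(x\in\mathbb R^n).$$

By Theorem 1, $0<R_S<\infty$. Put

$$S=\{Ah:\ h\in\mathcal F,\ \|h\|\ge9R_S\},$$

and let $S_0$ be a finite $1/4$-net of $S\cap\{|x|\le3\sqrt n\}$, contained in $S$. Define

$$\Phi_v(x)=e^{-|v|^2/2}\cosh\langle v,x\rangle .$$

We claim that some finite convex combination $\Psi$ of the functions $\Phi_v$ exceeds $3$ everywhere on $S_0$. If $S_0$ is empty, take $\Psi=1$. Otherwise, suppose that the claim fails. The convex hull of the vectors $(\Phi_v(x))_{x\in S_0}$ can then be separated from $(3,\infty)^{S_0}$. This gives a random point $X$ of $S_0$ with

$$E\cosh\langle v,X\rangle\le3e^{|v|^2/2}\qquad\text{for all }v.$$

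For $|v|\ge1$ the right side is at most $e^{8|v|^2}$. For $|v|\le1$, use $\cosh(ta)-1\le t^2(\cosh a-1)$, valid for $0\le t\le1$, to get

$$E\cosh\langle v,X\rangle\le1+3e^{1/2}|v|^2\le e^{8|v|^2}.$$

Thus $\pm X/4$, with an independent fair sign, is sub-Gaussian. It is the image under $A$ of a symmetric, finitely valued random element of $\mathcal F$ whose seminorm is at least $9R_S/4$. This contradicts Lemma 3 and proves the claim.

The set $U_0=\{\Psi\le3\}$ is closed, convex and symmetric, and it misses $S_0$. Since $E\Psi(z)=1$, we have $P(z\in U_0)\ge2/3$. It follows that $U_0$ contains the ball of radius $1/2$, since otherwise it would lie in a slab of Gaussian measure less than $1/2$. Put $U=U_0\cap\{|x|\le3\sqrt n\}$. Then $P(z\in U)\ge2/3-1/9>1/2$, and

$$S\cap\tfrac12U=\emptyset. \tag{12}$$

Indeed, a point of this intersection would be within $1/4$ of a point of $S_0$, which would then lie in $\frac12U_0+\frac12U_0=U_0$.

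Let $N$ be the norm with unit ball $U$. It is $2$-Lipschitz and $N(z)$ has median at most one, so $EN(z)\le C$ by Gaussian concentration. Take the vectors $w_k$ of Lemma 4 as blocks, with thresholds $\lambda_k=\sqrt{8\log(k+1)}$. Since $\sum_k2(k+1)^{-4}<1/2$, they form a block system. It satisfies $N(x)\le C_1|x|_{\mathcal W}$ for a universal $C_1\ge1$.

If $h\in\mathcal F$ and $|Ah|_{\mathcal W}\le1$, then $Ah/(2C_1)\in\frac12U$. By (12), $\|h\|\le18C_1R_S$. ∎

*Proof of Corollary 1.* Take a system with $\rho=\rho(\mathcal W)\le CR_S$, and let $q$ be the gauge of $\mathcal F$ on its linear span. By homogeneity, $|\tau(h)|\le\rho\,q(h)+\rho\,|Ah|_{\mathcal W}$ on that span. Extend the functional $(h,Ah)\mapsto\tau(h)$ from the graph of $A$ by the Hahn–Banach theorem. This gives

$$\tau(h)=\tau_0(h)+\langle g_\tau,Ah\rangle,\qquad|\tau_0(h)|\le\rho\,q(h),\qquad|\langle g_\tau,x\rangle|\le\rho\,|x|_{\mathcal W}.$$

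Hence $|\langle g_\tau,y\rangle-\tau(f)|\le\rho(1+|\xi|_{\mathcal W})$ for every $\tau$. Apply Lemma 1 and Theorem 1. ∎

### 7.4 Proof of Theorem 3

Let $s\ge0$ be the least integer with $4^{s+1}\ge L$, so that $4^s\le L$. Let $\mathcal W$ be the union of the $PQ$ systems given by Proposition 1. Its level is at most $3PQe^{-L}=\delta$.

Choose the smallest class containing some $g$ with $|y-Ag|_{\mathcal W}<2$, and let $\hat f$ be such a $g$, selected as in Section 3. If there is none, put $\hat f=0$.

By Lemma 1, $|\xi|_{\mathcal W}\le1$ with probability at least $1-\delta$. On this event every class $\mathcal F_i$ containing $f$ is eligible, so $\hat f\in\mathcal F_i$ by nesting. Then $h=(\hat f-f)/3$ lies in $\mathcal F_i$ and satisfies $|Ah|_{\mathcal W}\le1$. Inequality (5) gives (9). ∎

### 7.5 Proof of Theorem 4

We use two standard facts.

**Lemma 5** *There is an integer $C_0$ with the following property. If $0<\eta\le1$ and $L\ge C_0(d+\log M)/\eta^2$, then there are $M$ linear isometries $R_i:\mathbb R^d\to\mathbb R^L$ with $\|R_i^TR_k\|_{op}\le\eta$ for $i\ne k$.*

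For independent uniform isometries and fixed unit vectors $x,x'$, one has $P(|\langle R_ix,R_kx'\rangle|>\eta/2)\le2e^{-L\eta^2/8}$. The lemma follows by a union bound over $i,k$ and two $1/4$-nets of size at most $9^d$.

**Lemma 6** *If $Y\sim N(\mu,I_L)$ and $0<x\le L$, then with probability at least $1-2e^{-x}$,*

$$\big||Y|^2-L-|\mu|^2\big|\le\tfrac12|\mu|^2+8\sqrt{Lx}.$$

Indeed, by [3, Lemma 8.1] the left side is at most $2\sqrt{(L+2|\mu|^2)x}+2x$ with that probability.

**The class and the norms.** Fix $H\ge2$ and put $d_b=1024^{H+b}$ for $1\le b\le H$. Consider the rooted tree whose nodes at depth $b$ are the sequences $u=(s_1,\dots,s_b)$ with $s_i\in\{-1,1\}^{d_i}$. There are at most $e^{d_b}$ such nodes. Write $u^-$ for the parent of $u$, $u|a$ for its ancestor at depth $a$, and $s(u)=s_b$. A path always runs from the root to a leaf.

Let $V$ be the space of real arrays $(f_u)$ indexed by the nodes other than the root. Let $\mathcal F$ be the convex hull of the arrays that are supported on one path and have entries in $[-1,1]$. The two norms are

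$$\|f\|_*=\max_{\text{paths }\pi}\sum_{u\in\pi}|f_u|,\qquad\|f\|_2=\Big(\sum_uf_u^2\Big)^{1/2}.$$

For each $f\in\mathcal F$ there is a probability distribution on paths such that $|f_u|\le m_u$, where $m_u$ is the probability of passing through $u$. Put $\ell_u=m_{u^-}-m_u$. These numbers are nonnegative, and their sum along any path is at most one.

**The operator.** Let $\eta=1/d_H$. By Lemma 5 there are unit vectors $\varphi_v\in\mathbb R^N$, one for each node, with $N\le Cd_H^3$ and $|\langle\varphi_v,\varphi_{v'}\rangle|\le\eta$ for $v\ne v'$.

For $0\le a<b\le H$ put $L_{ab}=2C_04^{b-a}d_b$. Lemma 5 also gives isometries $R^a_v:\mathbb R^{d_b}\to\mathbb R^{L_{ab}}$, indexed by the nodes $v$ at depth $b-1$, with $\|(R^a_v)^TR^a_{v'}\|_{op}\le2^{a-b}$ for $v\ne v'$. For $u$ at depth $b$ let $\psi^a_u=R^a_{u^-}s(u)$, so that $|\psi_u^a|^2=d_b$.

The observation has one component in $\mathbb R^N\otimes\mathbb R^{L_{ab}}$ for each pair $a<b$, with mean

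$$(Af)_{ab}=2^{a-b}\sum_{u\text{ at depth }b}f_u\;\varphi_{u|a}\otimes\psi^a_u .$$

The total dimension is at most $e^{CH}$. For large $n$ we may thus take $H\ge c\log n$ and add zero coordinates to reach dimension $n$.

**Sub-Gaussian noise.** Choose $s_1,\dots,s_H$ independently and uniformly. Let $h$ be the indicator of the resulting path, multiplied by an independent fair sign. Given that sign and $s_1,\dots,s_{b-1}$, the vector $((Ah)_{ab})_{a<b}$ is a linear image of $s_b$. The linear map has squared norm $\sum_{a<b}4^{a-b}\le1$. Successive conditioning shows that $Ah$ is sub-Gaussian.

Since $\|h\|_*=H$ and $\|h\|_2=\sqrt H$, Lemma 3 gives $R_S\ge H/2$ for the first norm and $R_S\ge\sqrt H/2$ for the second.

**Gaussian noise.** For $v$ at depth $a$ and for $b>a$, let

$$y_{v,b}=(\varphi_v^T\otimes I)\,y_{ab}\sim N(\mu_{v,b},I_{L_{ab}}).$$

The masses $m_u$ at depth $b$ sum to one, so

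$$|\mu_{v,b}|\le\sqrt{d_b}\,(m_v+\eta). \tag{13}$$

If $u$ is a descendant of $v$ at depth $b$, then

$$\Big|\frac{2^{b-a}}{d_b}\langle\mu_{v,b},\psi^a_u\rangle-f_u\Big|\le\ell_u+2^{a-b}\,1\{a<b-1\}+\eta. \tag{14}$$

The three terms come from the siblings of $u$, the remaining descendants of $v$, and the nodes not descended from $v$.

Put $t_{ab}=8\sqrt{2L_{ab}d_a}$, so that $t_{ab}\le C\,16^{a-b}d_b$. *Mark* a node $v$ at depth $a$, $1\le a<H$, if

$$|y_{v,b}|^2>L_{ab}+2t_{ab}\qquad\text{for some }b>a.$$

Leaves are not marked. For a marked node $u$ at depth $b$, let $\tilde f_u$ be the statistic

$$\frac2{d_b}\langle y_{u^-,b},\psi_u^{b-1}\rangle, \tag{15}$$

truncated to $[-1,1]$. For an unmarked node let $\tilde f_u=0$.

Fix $f\in\mathcal F$. Let $\mathcal E$ be the event on which both of the following hold.

- The bound of Lemma 6, with $x=2d_a$, holds for $y_{v,b}$ whenever $v$ has depth $a$ and $1\le a<b\le H$.
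- For each $u$ with $m_u\ge\eta$, the statistic (15) is within $1/H$ of its mean.

The second condition concerns at most $Hd_H$ nodes, and (15) has variance $4/d_b$. Therefore

$$P(\mathcal E^c)\le2H^2e^{-d_1}+2Hd_H\,e^{-d_1/(8H^2)}\le CH^{-2}.$$

Assume that $\mathcal E$ occurs, and fix a path. If a node $u$ is marked, then $|\mu_{u,b}|\ge1$ for some $b$. By (13), $m_u\ge d_H^{-1/2}-\eta\ge\eta$. Applying (14) with $v=u^-$ gives

$$|\tilde f_u-f_u|\le\ell_u+\eta+1/H .$$

The marked nodes of the path thus contribute a total error of at most $3$.

Now let $v$ be the first unmarked node of the path other than the root, and let $a$ be its depth. For each $b>a$ we have $|\mu_{v,b}|^2\le6t_{ab}$, and hence $|\mu_{v,b}|\le C4^{a-b}\sqrt{d_b}$. By (14), the node $u$ of the path at depth $b$ satisfies

$$|f_u|\le C2^{a-b}+\ell_u+\eta .$$

Since $|f_v|\le1$, the unmarked nodes of the path contribute at most $C$ in total.

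We conclude that $\|\tilde f-f\|_*\le C$ on $\mathcal E$. The error never exceeds $2H$, so $E\|\tilde f-f\|_*^2\le C$. This proves (i).

For (ii), choose $\check f\in\mathcal F$ measurably, with $\|\check f-\tilde f\|_*$ within one of its minimum. Then $g=\check f-f$ satisfies $\|g\|_*\le2\|\tilde f-f\|_*+1$. Since $g/2\in\mathcal F$, there is a distribution on paths whose node probabilities $m'_u$ satisfy $|g_u|\le2m'_u$. Hence

$$\|g\|_2^2\le2\sum_um'_u|g_u|\le2\|g\|_*,$$

and $E\|\check f-f\|_2^2\le C$. ∎
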